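# Sharp Spectral Thresholds for Higher-Order Weighted Median Opinion Dynamics on Pure Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise weighted median dynamics can sustain disagreement on very well connected networks. We ask whether it survives when agents also respond to the median of their groups' mean opinions. We consider pure simplicial complexes of dimension $d\ge2$ whose facet weights induce all influence weights, so that each agent listens to its own groups. Let $\theta$ be the second eigenvalue of the pairwise influence matrix. If $\theta<(d-1)/(2d)$, any positive environmental sensitivity drives unopinionated agents to consensus. After a delay logarithmic in the smallest agent weight, the convergence rate does not depend on the population size. For sensitivity $\gamma\le1/2$ and a small distance $\varepsilon$ to the threshold, the worst-case relaxation time is $\exp(\Theta_d(\log\frac1\gamma\log\frac1\varepsilon))$. If also $\theta<1/d$, a sufficiently small constant fraction of arbitrarily behaving agents cannot prevent most agents from agreeing on a value in their own initial range. Examples show that neither spectral condition can be relaxed in general. The threshold for resilient consensus, $\min\{(d-1)/(2d),1/d\}$, is largest for groups of four.

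## I. Introduction

Opinion dynamics relates the way individuals combine the views around them to the behavior of a population. Under the averaging rules of French [1] and DeGroot [2], mild connectivity produces consensus. That consensus is fragile: on a connected network, a single agent anchored as in the Friedkin–Johnsen model [3] determines everyone's limit.

The weighted median mechanism of Mei et al. [4], [5] behaves differently. A cohesive set, whose members give it at least half of their weight, can ignore everyone else. Cohesive sets also govern the versions with prejudice [6] and in continuous time [7]. For a population with inertia in which some agents average and the others take medians, Cheng and Mei [8] showed that consensus is equivalent to the absence of two disjoint cohesive sets of a suitable type.

Chen et al. [9] added an environment. Each simplex of a complex holds a mean of its members' opinions, and each agent mixes the median of its neighbors with the median of these means. Their convergence theorems rely on anchoring. Either every agent is opinionated, or groups consisting of opinionated agents carry most of every agent's environmental weight.

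We ask what the environment does without anchoring. *Can an arbitrarily weak environmental effect remove the disagreement that the median sustains, and if so, does the resistance to a few stubborn agents remain?* For complexes whose facet weights induce the influence weights, we determine exactly which bounds on the second eigenvalue guarantee each property. To our knowledge, no spectral consensus criterion was known for this model.

Expansion has been used for related processes. Majority dynamics on expanders reaches unanimity from sufficiently biased initial states [10], [11], whereas our results cover every initial state. Resilient consensus algorithms are commonly analyzed under a bound on the adversaries in each neighborhood [13], [14]; we bound only their total weight. Agreement among all but a few nodes of a sparse network goes back to Dwork et al. [15] and Upfal [16], who designed protocols for that purpose. Here the update rule is prescribed.

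Several ideas in the proofs are borrowed. Shrinking the opinion range by eroding two disjoint sets is standard in resilient consensus [13]. Enlarging the faulty set and bounding it by an edge count is in the spirit of [16] and of bootstrap percolation on expanders [12]. The alternation between tail estimates and oscillation reduction follows De Giorgi [17].

The main contributions, all for pure complexes of dimension $d\ge2$ with induced weights and positive sensitivities, are as follows.

1. For unopinionated agents, $\theta<(d-1)/(2d)$ implies consensus at a rate independent of the population size. The constant is sharp.
2. For sensitivity at most $1/2$, the worst-case relaxation time near this threshold is determined up to constants in the exponent.
3. With a small fraction of opinionated agents of arbitrary biases, the sharp threshold for most agents to agree within their initial range is $\min\{(d-1)/(2d),1/d\}$.

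Section II fixes notation. Sections III-A and III-B describe the model. Sections III-C and III-D treat unopinionated and partially opinionated populations. Section IV proves sharpness and gives bounded-degree examples, and Section V concludes. The lemmas are proved in the Appendix.

## II. Notation

**1. Simplicial complexes.** The complex has vertex set $V$, with $|V|=n$, and is pure of dimension $d\ge2$. Thus every maximal simplex, or *facet*, has $q=d+1$ members. For $S\subseteq V$, let $\mathcal I(S)$ be the family of facets inside $S$, and $\mathcal N(S)$ the family of facets meeting $S$.

**2. Mathematical notation.** We write $1_S$ for an indicator, $f_+=\max\{f,0\}$, and $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$. Scalars added to vectors act on each coordinate. Logarithms are natural. The positive constants $c_d,C_d$ depend only on $d$.

**3. Weighted median.**

**Definition II.1** ([4]). A number $z^*$ is a *weighted median* of values $z_j$ with probability weights $w_j$ if $\sum_{z_j<z^*}w_j\le\frac12$ and $\sum_{z_j>z^*}w_j\le\frac12$.

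We use three immediate consequences and their mirror images.

- **(M1)** If the values $\le c$ have weight more than $1/2$, every median is $\le c$.
- **(M2)** If they have weight at least $1/2$, the median closest to a given number $\le c$ is $\le c$.
- **(M3)** If $z_j\le c+g_j$ with $g_j\ge0$, every median is at most $c+2\sum_jw_jg_j$. This is Markov's inequality.

## III. Weighted Median Opinion Dynamics on Expanding Complexes

### A. Model Setup

Give the facets positive weights $\mu_\sigma$ with sum one, and let $\mathbb E$ denote expectation over $\sigma\sim\mu$. The *mass* of agent $i$ is $\pi_i=\frac1q\sum_{\sigma\ni i}\mu_\sigma$. The masses sum to one, and equal $1/n$ on a regular complex with equal facet weights.

The model of [9] uses three row-stochastic matrices $A$, $M$ and $W$. Throughout this paper they are the ones induced by $\mu$:

$$a_{\sigma i}=\frac1q,\quad m_{i\sigma}=\frac{\mu_\sigma}{q\pi_i}\quad(i\in\sigma),\qquad w_{ij}=\frac1d\sum_{\sigma\ni i,j}m_{i\sigma}\quad(i\ne j).\tag{1}$$

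All other entries are zero. A group weighs its members equally, and an agent listens to its own groups and their other members. The general model of [9] also allows influence from groups to which an agent does not belong.

Write $\pi(S)$, $w_i(S)$, $\mu(\mathcal G)$ and $m_i(\mathcal G)$ for the total weights of a set $S$ of agents or a family $\mathcal G$ of facets. By (1),

$$\sum_{i\in S}\pi_i\,m_i(\mathcal G)=\mathbb E\big[(A1_S)\,1_{\mathcal G}\big]\le\mu(\mathcal G).\tag{2}$$

Define $\widehat S=\{i:m_i(\mathcal N(S))\ge\frac12\}$, which contains $S$. From (1) and (2),

$$\pi(S)\le\mu(\mathcal N(S))\le q\pi(S),\qquad\pi(\widehat S)\le2\mu(\mathcal N(S)),\qquad w_i(S)\le m_i(\mathcal N(S)).\tag{3}$$

Let $\langle f,g\rangle=\sum_i\pi_if_ig_i$, $\|f\|^2=\langle f,f\rangle$ and $\pi(f)=\sum_i\pi_if_i$. The matrix $W$ is self-adjoint for this inner product, and

$$MA=\frac{I+dW}{q},\qquad\mathbb E(Af)^2=\langle f,MAf\rangle.$$

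Let $\theta$ be the second largest eigenvalue of $W$, counted with multiplicity. No assumption is made on negative eigenvalues. If $\theta\le\bar\theta$ and $\bar\theta\ge0$, then

$$\langle f,Wf\rangle\le\bar\theta\|f\|^2+\pi(f)^2.\tag{4}$$

The two thresholds are

$$\theta_d=\frac{d-1}{2d},\qquad\theta_d^*=\min\Big\{\theta_d,\frac1d\Big\}.$$

| Group size $q$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Consensus, $\theta_d$ | $1/4$ | $1/3$ | $3/8$ | $2/5$ |
| Resilient consensus, $\theta_d^*$ | $1/4$ | $1/3$ | $1/4$ | $1/5$ |

### B. Opinion Updating Rule

The synchronous dynamics of [9] is

$$\begin{aligned}x_i(t+1)&=\lambda_iu_i+(1-\lambda_i)E_i(x(t)),\\E_i(x)&=(1-\gamma_i)\operatorname{Med}_i(x;W)+\gamma_i\operatorname{Med}_i(Ax;M).\end{aligned}\tag{5}$$

Here $\operatorname{Med}_i$ is a weighted median with respect to row $i$, $u_i$ is a bias, and $\lambda_i\in[0,1]$ is an anchoring coefficient. The agents of $V_1=\{i:\lambda_i>0\}$ are *opinionated*. The sensitivities satisfy $\gamma_i\in[\gamma,1]$ for some $\gamma>0$, and we put $\alpha=\gamma/q$.

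When a median is not unique, agent $i$ takes the one closest to $x_i(t)$. This is the convention of [9], applied to both medians. The results of Section III hold for every choice of medians, even a time-dependent one. The convention matters only in Section IV.

**Definition III.1.** System (5) *reaches consensus* if, from every initial state, all opinions converge to a common limit.

### C. Analyzing Unopinionated Agents

In this subsection we assume

$$\theta\le\theta_d-\varepsilon,\qquad0<\varepsilon\le\theta_d.\tag{6}$$

The second eigenvalue of $MA$ is then at most $\frac12-\frac{d\varepsilon}q\le\frac{1-\varepsilon}2$. Hence

$$\mathbb E(Af)^2\le\pi(f)^2+\frac{1-\varepsilon}{2}\big(\|f\|^2-\pi(f)^2\big).\tag{7}$$

A single dissenter moves the mean of a group. A faction can therefore hold an extreme opinion only if half of its groups lie entirely inside it. The following quantity measures how far a set falls short of this on average.

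**Definition III.2** (*Deficit*). For $S\subseteq V$, let $D(S)=\frac12\pi(S)-\mu(\mathcal I(S))$.

**Definition III.3** (*Peeling*). Let $Y\subseteq V$ and $S_0\subseteq V\setminus Y$. The *$Y$-peeling* of $S_0$ is the decreasing sequence

$$S_{t+1}=\big\{i\in S_t:\ m_i\big(\mathcal I(S_t)\cup\mathcal N(Y)\big)\ge\tfrac12\big\}.$$

A nonempty subset of $V\setminus Y$ that is unchanged by peeling is *$Y$-supported*.

The set $Y$ will contain the agents whose opinions we cannot control, so its groups are counted in favor of every faction. Summing the defining inequality over $S_{t+1}$ and using (2) gives

$$D(S_t)\le\tfrac12\pi(S_t\setminus S_{t+1})+\mu(\mathcal N(Y)).\tag{8}$$

**Lemma III.1.** *Assume (6).*

*(i) Of any two disjoint nonempty sets, at least one satisfies $D(S)\ge\varepsilon\pi(S)/2$.*

*(ii) Let $U\subseteq S$, $p=\pi(U)\le1/(2q)$ and $X=\sum_{i\in U}\pi_im_i(\mathcal I(S))$. Then*

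$$D(S\setminus U)\ge D(S)+\frac p{4q}-\Big(1+\frac dq\Big)\Big(\frac p2-X\Big).$$

*(iii) If $\pi(S)\le1/(2q)$, then $D(S)\ge\pi(S)/(4d)$.*

Part (i) says that two factions cannot both hold their ground. Part (ii) forces one of them to collapse in a number of steps that is only logarithmic in $1/\varepsilon$.

**Lemma III.2.** *Assume (6). Let $0<\zeta<1$, $\mu(\mathcal N(Y))\le\varepsilon\zeta/6$ and $N=\lceil36q^2\log(2/(\varepsilon\zeta))\rceil$. The $Y$-peelings of any two disjoint sets $S_0,T_0\subseteq V\setminus Y$ satisfy $\min\{\pi(S_N),\pi(T_N)\}\le\zeta$.*

The next lemma turns peeling into a change of opinions.

**Lemma III.3.** *Let $Z\subseteq V$ and $Y=\widehat Z$. Suppose that the agents outside $Y$ are unopinionated, and that $|x_j(t)|\le1$ for all $j\notin Z$ and $t\ge0$. Let $S_t,T_t$ be the $Y$-peelings of $S_0=\{i\notin Y:x_i(0)>0\}$ and $T_0=\{i\notin Y:x_i(0)\le0\}$. Then*

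$$x_i(t)\le1-\alpha^t\quad(i\notin S_t\cup Y),\qquad x_i(t)\ge-1+\alpha^t\quad(i\notin T_t\cup Y).$$

Peeling a set until it is empty would lose a factor $\alpha$ at every step and give a rate depending on $n$. We instead stop when the set is small. The last lemma shows that the remaining outliers are absorbed quickly, whatever the value of $\gamma$. Put

$$\rho=1-\frac1{2q},\qquad L=12q^2.$$

**Lemma III.4.** *Let $V_1=\emptyset$ and $\theta\le\theta_d$. If $\|(x(s)-b)_+\|\le h$ for some time $s$, some $b\in\mathbb R$ and some $h>0$, then*

$$\|(x(s+t)-b-Lh)_+\|\le2\rho^th\qquad\text{for all }t\ge0.$$

*The same holds with $-x$ in place of $x$.*

We can now state the main theorem of this subsection.

**Theorem III.1** (*Consensus and Convergence Rate*). *Consider system (5) with the weights (1), with $V_1=\emptyset$ and $\gamma_i\ge\gamma>0$. If (6) holds, the system reaches consensus. Moreover, with $t_0=\lceil q\log(1/\min_i\pi_i)\rceil$,*

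$$\operatorname{osc}(x(t))\le2e^{-(t-t_0)/\tau}\operatorname{osc}(x(0))\qquad\text{for all }t\ge0,\tag{9}$$

*where $\tau$ depends only on $d,\gamma,\varepsilon$ and satisfies*

$$\log\tau\le C_d\log(2/\gamma)\log(1/\varepsilon).$$

*Proof.* Let $\zeta=1/(128L^2)$, take $N$ from Lemma III.2, and set

$$\beta=\alpha^N,\qquad\eta=\varepsilon\zeta\beta,\qquad N'=N+\lceil2q\log(2/\eta)\rceil.$$

Note that $L\eta\le\beta/16$. For $R>0$, call $x$ *$R$-concentrated* if there is a number $c$ such that $\|(\pm(x-c)-R)_+\|\le\eta R$ for both signs. This property persists when $R$ is increased.

We claim that if $x(0)$ is $R$-concentrated, then $x(N')$ is $(1-\beta/4)R$-concentrated. After an affine change of opinions, we may assume $c=0$ and $R=1-\beta/8$.

*Step 1: few agents ever leave $[-1,1]$.* Lemma III.4 with $h=\eta$ gives

$$\|(\pm x(t)-1+\beta/16)_+\|\le2\rho^t\eta\qquad(t\ge0).\tag{10}$$

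Let $Z$ be the set of agents $j$ with $|x_j(t)|>1$ for some $t\ge0$, and let $Y=\widehat Z$. Apply Chebyshev's inequality to (10), and sum over $t$ and both signs. This gives $\pi(Z)\le4q(32\varepsilon\zeta)^2$. By (3),

$$\pi(Y)\le\mu(\mathcal N(Y))\le2q^2\pi(Z)\le\frac{4\varepsilon^2\zeta}{9q}\le\frac{\varepsilon\zeta}6.$$

*Step 2: most agents leave one end of the interval.* Take $S_t,T_t$ as in Lemma III.3. By Lemma III.2, one of $S_N,T_N$ has mass at most $\zeta$. The two cases are symmetric, so suppose it is $S_N$. Lemma III.3 gives

$$(x(N)-1+\beta)_+\le\beta\,1_{S_N\cup Y}+(x(N)-1)_+.$$

By (10), the right side has norm at most $\beta\sqrt{2\zeta}+2\eta\le\beta/(4L)$.

*Step 3: the tails become small again.* Apply Lemma III.4 from time $N$ to the upper tail, and use (10) for the lower tail. We obtain

$$\|(x(N+t)-1+3\beta/4)_+\|\le\rho^t,\qquad\|(-x(N+t)-1)_+\|\le\rho^t.$$

At $t=N'-N$ both norms are at most $\eta/2$. The interval $[-1,1-3\beta/4]$ has radius $1-3\beta/8$, which lies between $1/2$ and $(1-\beta/4)R$. The claim follows.

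Now let $x(0)$ be any nonconstant state. It is $R_0$-concentrated for $R_0=\operatorname{osc}(x(0))/2$. By the claim, $x(kN')$ is $R_k$-concentrated about some $c_k$, where $R_k=(1-\beta/4)^kR_0$. Since $\rho^{t_0}\le\sqrt{\pi_i}$ for every $i$, Lemma III.4 gives

$$|x_i(kN'+t_0)-c_k|\le(1+L\eta+2\eta)R_k\le\tfrac98R_k.$$

By (M1), the largest opinion never increases and the smallest never decreases. For $t\ge t_0$, taking $k=\lfloor(t-t_0)/N'\rfloor$ therefore proves (9) with $\tau=4N'/\beta$, because $\frac98e^{1/4}<2$. For $t<t_0$, (9) is immediate. The opinion ranges are nested and shrink to a point, so consensus follows.

Finally, $\log(1/\beta)=N\log(q/\gamma)$ with $N\le C_d\log(1/\varepsilon)$, and $N'\le C_d\log(1/\beta)$. This gives the bound on $\tau$. ∎

### D. Analyzing Partially Opinionated Agents

We now allow opinionated agents with arbitrary and unequal biases. Their positions are unrestricted, so they may surround some unopinionated agents completely. Some exceptions to agreement are therefore unavoidable. The next lemma confines them to a small set.

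**Lemma III.5.** *Let $\theta\le\theta_d^*-\varepsilon$ with $0<\varepsilon\le\theta_d^*$, and let $\pi(V_1)\le\varepsilon^2/(16q^2)$. There is a set $Z\supseteq V_1$ such that $\pi(Z)\le\pi(V_1)/\varepsilon$, $\widehat Z=Z$, and no two $Z$-supported sets are disjoint.*

**Theorem III.2** (*Resilient Consensus*). *Consider system (5) with the weights (1) and $\gamma_i\ge\gamma>0$. Suppose that*

$$\theta\le\theta_d^*-\varepsilon,\qquad0<\varepsilon\le\theta_d^*,\qquad\pi(V_1)\le\frac{\varepsilon^2}{16q^2}.$$

*There is a set $P$ of unopinionated agents, with $\pi(P)\ge1-\pi(V_1)/\varepsilon$, that has the following property. For all initial opinions, biases and anchoring coefficients on $V_1$, the opinions in $P$ converge to a common limit in $[\min_{i\in P}x_i(0),\max_{i\in P}x_i(0)]$. This remains true if the opinions in $V_1$ are arbitrary sequences.*

*Proof.* Take $Z$ from Lemma III.5 and put $P=V\setminus Z$. Since $\widehat Z=Z$, every $i\in P$ has $m_i(\mathcal I(P))>1/2$, and also $w_i(P)>1/2$ by (3). By (M1), both medians of $i$ lie in the current range of the opinions in $P$. These ranges are therefore nested.

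If the range at some time is not a point, rescale it to $[-1,1]$ and apply Lemma III.3 from that time, with $Y=Z$. After $n$ steps both peelings have stabilized, so each is empty or $Z$-supported. They are disjoint, so one is empty. The length of the range thus shrinks by a factor of at most $1-\alpha^n/2$ every $n$ steps. No property of the opinions in $V_1$ was used. ∎

## IV. Examples

This section shows that the thresholds and the rate cannot be improved. The first two examples use the following construction.

Take a finite set of *types* and a positively weighted list of *patterns*, each a multiset of $q$ types. Replace every type by a class of $\ell\ge q$ agents. Divide the weight of each pattern equally among all $q$-sets of agents with that pattern, and normalize. Vectors that are constant on classes form an invariant subspace of $W$. If $f$ sums to zero on every class, then $(Wf)_i=-w_{ii'}f_i$, where $i'$ is any other member of the class of $i$. Hence all positive eigenvalues come from class-constant vectors.

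### A. Disagreement at the Threshold

**Theorem IV.1.** *For every $d\ge2$ there are arbitrarily large complexes with $\theta=\theta_d$ on which system (5), with $V_1=\emptyset$ and any sensitivities, has an equilibrium with $q$ distinct opinions, each held by mass $1/q$.*

*Proof.* Use $q$ types. Give weight $1/(2q)$ to each pattern of a single type, and weight $1/2$ to the pattern containing all types. On class-constant vectors, $W$ acts by the matrix with diagonal entries $1/2$ and off-diagonal entries $1/(2d)$. Its second eigenvalue is $\frac12-\frac1{2d}=\theta_d$.

Each agent has half of its neighbor weight and half of its facet weight inside its own class. At a class-constant vector, its opinion is therefore a median of both kinds. Every such vector is an equilibrium. ∎

The obstruction does not depend on ties. Increasing the single-type weights makes these medians unique and gives any $\theta\in(\theta_d,1)$.

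Both hypotheses $d\ge2$ and $\gamma>0$ are essential. For $d=1$, the same construction has $\theta=0$. For $d\ge2$ and all $\gamma_i=0$, take two types and draw a pattern by $q$ independent fair choices. Again $\theta=0$, and every class-constant vector is an equilibrium. Since $W$ has trace zero, $\theta\ge-1/(n-1)$ always holds. In these two cases, no fixed upper bound on $\theta$ that large networks can meet guarantees consensus.

### B. Slow Consensus Near the Threshold

Let $\tau_d(\gamma,\varepsilon)$ be the infimum of the numbers $\tau>0$ for which (9) holds for all systems covered by Theorem III.1.

**Theorem IV.2.** *For every $d\ge2$ there is $\varepsilon_0>0$ such that, for $0<\gamma\le1/2$ and $0<\varepsilon\le\varepsilon_0$,*

$$c_d\log\frac1\gamma\,\log\frac1\varepsilon\ \le\ \log\tau_d(\gamma,\varepsilon)\ \le\ C_d\log\frac1\gamma\,\log\frac1\varepsilon.$$

*Proof.* The upper bound is Theorem III.1. For the lower bound, fix $k\ge1$ and use types $0,1,\dots,k$ and $*$, with $\ell=q$. Put

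$$r=\tfrac1{64},\qquad\omega_j=(1+dr)r^j,\qquad\Omega=\sum_{j=1}^k\omega_j.$$

The patterns are listed below, where an exponent denotes multiplicity.

| Kind | Pattern | Weight |
|---|---|---|
| inner | $\{j,(j-1)^d\}$, $1\le j\le k$ | $r^j$ |
| inner | $\{0^q\}$ | $(d\omega_0+(d-1)\Omega-dr)/q$ |
| inner | $\{*^q\}$ | $(\omega_0+\Omega)/q$ |
| outer | $\{j,0^{d-1},*\}$, $0\le j\le k$ | $\omega_j$ |

Counting multiplicities, every type other than $k$ has equal inner and outer weight. For type $k$, the outer weight exceeds the inner weight by $dr^{k+1}$. The total weight $\nu$ is at most $2(\omega_0+\Omega)\le q$.

*Step 1: the eigenvalue.* Let $f$ be class-constant with $f_*=-df_0$, and put $g_j=f_j-f_0$. The outer pattern indexed by $j$ has mean $g_j/q$. The variance of $f$ on the pattern $\{j,(j-1)^d\}$ is $d(g_j-g_{j-1})^2/q^2$. By the balance of inner and outer weights, $Q(f)=\frac12\|f\|^2-\mathbb E(Af)^2$ satisfies

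$$q^2\nu Q(f)=d\sum_{j=1}^kr^j(g_j-g_{j-1})^2-(1+dr)\sum_{j=1}^kr^jg_j^2+\frac{qd}2r^{k+1}f_k^2.$$

Let $G^2=\sum_{j=1}^kr^jg_j^2$. Since $g_0=0$, the triangle inequality bounds the first sum below by $(1-\sqrt r)^2G^2$. Also, $d(1-\sqrt r)^2-1-dr=\frac{3d}4-1\ge\frac12$. With $h=\max\{|f_k|,|g_1|,\dots,|g_k|\}$, we get

$$q^3Q(f)\ge\tfrac12G^2+3r^{k+1}f_k^2\ge r^{k+1}h^2.$$

Now $|f_0|\le2h$, $|f_j|\le3h$ and $|f_*|\le2dh$, so $\|f\|\le2qh$. Hence $Q(f)\ge\varepsilon_k\|f\|^2$, where $\varepsilon_k=r^{k+1}/(4q^5)$.

This holds on a hyperplane of the class-constant vectors. By the Courant–Fischer theorem, the second eigenvalue of $MA$ on class-constant vectors is at most $\frac12-\varepsilon_k$. Therefore $\theta\le\theta_d-\varepsilon_k$.

*Step 2: a slow trajectory.* Let all sensitivities equal $\gamma$. Start class $*$ at opinion $1$ and all other classes at $0$. The trajectory is class-constant and stays in $[0,1]$. Class $*$ remains at $1$ by (M2). Put $v_j=\gamma^{k-j}$. We show by induction on $t$ that

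$$x_j(t)\le v_j+t\gamma^k\qquad(0\le j\le k).\tag{11}$$

This is clear for $t=0$ and for $j=k$.

For $1\le j<k$, the neighbors of types $0,\dots,j-1$ have weight

$$\frac{dr^j+(d-1)\omega_j}{2d\omega_j}>\frac12.$$

By (M1), the pairwise median is at most $v_{j-1}+t\gamma^k$. The inner facets have weight $1/2$. By (M2), the environmental median is at most $v_j+(v_{j+1}-v_j)/q+t\gamma^k$. Thus

$$x_j(t+1)-t\gamma^k\le v_j\big[\gamma+(1-\gamma)(\gamma+1/q)\big]\le v_j.$$

For $j=0$, the neighbors of other types have weight

$$\frac{dr+d\omega_0+2(d-1)\Omega}{2d\,(d\omega_0+(d-1)\Omega)}<\frac12.$$

The pairwise median is therefore $x_0(t)$. By (M2), the environmental median is at most $v_0+v_1/q+t\gamma^k$. Since $\gamma v_1=\gamma^k$, this completes the induction.

*Step 3: comparison with (9).* By (11), $\operatorname{osc}(x(t))\ge1-(t+1)\gamma^k$. This is at least $1/2$ at $t=\lfloor\gamma^{-k}/2\rfloor-1$. Every agent has mass at least $r^k/q^3$, so $t_0\le C_dk$, whereas $\gamma^{-k}\ge2^k$. For $k$ large in terms of $d$, (9) therefore requires $\tau\ge\gamma^{-k}/8$.

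Choose the largest $k$ with $\varepsilon_k\ge\varepsilon$. For small $\varepsilon$ we have $k\ge c_d\log(1/\varepsilon)$, and the lower bound follows. ∎

### C. Capture by a Single Agent

**Theorem IV.3.** *For all $d\ge2$ and $k\ge2$ there is a complex with $\theta\le1/d$ and $\max_i\pi_i\le2/k$ that has an agent $0$ with the following property. If $V_1=\{0\}$ and $\gamma_i\ge\gamma>0$, then all opinions converge to $u_0$ from every initial state.*

*Proof.* Take a path of agents $0,1,\dots,k$ and a further set $B$ of $dk$ agents. A facet consists of an edge $\{j-1,j\}$ and any $d-1$ members of $B$. Its weight is proportional to $2k-j$. The facets containing a given edge have total weight at most $2/k$, and $\pi$ is constant on $B$. This gives the bound on the masses.

The space $\mathbb R^V$ is the sum of three invariant subspaces of $W$.

- On vectors supported on $B$ with sum zero, the eigenvalue is nonpositive.
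- On vectors supported on the path with $\pi(f)=0$, $W$ acts as $1/d$ times a stochastic matrix. This subspace is invariant because, for $i\in B$, the weights $w_{ij}$ on the path are proportional to $\pi_j$.
- On vectors constant on the path and constant on $B$, the eigenvalues are $1$ and $-1/d$.

Hence $\theta\le1/d$.

Let $h=\max_i|x_i(0)-u_0|$. All opinions stay within $h$ of $u_0$, and $|x_0(t)-u_0|\le(1-\lambda_0)h$ for $t\ge1$. For $j\ge1$, more than half of the facet weight of agent $j$ lies on facets containing $j-1$. By (M1) and induction on $j$,

$$|x_j(t)-u_0|\le(1-\lambda_0\alpha^j)h\qquad(t\ge j+1).$$

Every facet meets the path. At time $k+2$, all opinions, including those in $B$, are therefore within $(1-\lambda_0\alpha^{k+1})h$ of $u_0$. Iterating proves convergence. ∎

The bias $u_0$ can lie outside the initial range. Theorem IV.1 for $d\le3$ and Theorem IV.3 for $d\ge3$ thus show that the threshold $\theta_d^*$ in Theorem III.2 is sharp. For $d\ge4$ there is a range $1/d\le\theta<\theta_d$ in which unopinionated agents always reach consensus, but one opinionated agent of arbitrarily small mass may dictate the outcome.

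### D. Bounded-Degree Complexes

The spectral conditions can hold when each agent belongs to a bounded number of groups. Fix $\Delta\ge q$ and take a uniformly random $\Delta$-regular $q$-uniform hypergraph on $n$ vertices, with equal facet weights. Dumitriu and Zhu [18, Thm. 4.3 and eq. (4.5)] proved that, with probability tending to one,

$$\theta\le\frac{d-1+2\sqrt{d(\Delta-1)}}{d\Delta}+o(1).$$

The fraction is below $1/4$ for $d=2$ and $\Delta\ge35$. It is below $1/3$ for $d=3$ and $\Delta\ge15$. Theorems III.1 and III.2 give the following.

**Corollary IV.1.** *Fix $\gamma>0$ and one of these pairs $(d,\Delta)$. With probability tending to one, the random complex has both properties below, with constants $c,C>0$ independent of $n$.*

*(i) If $V_1=\emptyset$, every trajectory satisfies $\operatorname{osc}(x(t))\le\delta\operatorname{osc}(x(0))$ for $0<\delta<1$ and $t\ge q\log n+C\log(2/\delta)$.*

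*(ii) For every set $V_1$ of at most $cn$ opinionated agents, all but $C|V_1|$ agents converge to a common value in their own initial range.*

## V. Conclusion

On a pure complex with induced weights, any positive environmental effect forces consensus among unopinionated agents when $\theta<(d-1)/(2d)$. Most agents also resist a small opinionated minority when $\theta<\min\{(d-1)/(2d),1/d\}$. These thresholds are sharp as guarantees over all such complexes. Individual complexes above them may still have either property.

Three questions remain open. The rate obtained in the proof of Theorem III.2 depends on $n$, and we do not know whether this is necessary. The lower bound in Theorem IV.2 does not cover sensitivities close to one. Finally, our proofs do not cover facets of different sizes or influence from groups to which an agent does not belong.

## Appendix

### A. Proof of Lemma III.1

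(i) For disjoint nonempty $S,T$, let $f=1_S/\pi(S)-1_T/\pi(T)$. Then $\pi(f)=0$, and (7) gives

$$\frac{\mu(\mathcal I(S))}{\pi(S)^2}+\frac{\mu(\mathcal I(T))}{\pi(T)^2}\le\mathbb E(Af)^2\le\frac{1-\varepsilon}2\Big(\frac1{\pi(S)}+\frac1{\pi(T)}\Big).$$

So $\mu(\mathcal I(S))\le\frac{1-\varepsilon}2\pi(S)$, or the same holds for $T$.

(ii) Let $y=A1_U$ and $J=\mu(\mathcal I(S)\cap\mathcal N(U))$. Then

$$D(S\setminus U)-D(S)=J-p/2.$$

By (2), $\mathbb Ey=p$ and $\mathbb E[y1_{\mathcal I(S)}]=X$. By (7), $\mathbb E[y(1-y)]\ge p(1-p)/2$.

The values of $y$ are multiples of $1/q$, so $y(1-y)\le\frac dqy$. Use this bound outside $\mathcal I(S)$, and use $y(1-y)\le1_{\{y>0\}}-y$ on $\mathcal I(S)$. We obtain

$$\frac{p(1-p)}2\le\frac dq(p-X)+J-X.$$

Rearranging gives

$$J-\frac p2\ge\frac p{2q}-\frac{p^2}2-\Big(1+\frac dq\Big)\Big(\frac p2-X\Big).$$

Since $p\le1/(2q)$, the claim follows.

(iii) Take $U=S$ in (ii). Then $p/2-X=D(S)$ and $D(\emptyset)=0$, so $\frac dqD(S)\ge\frac p{4q}$. ∎

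### B. Proof of Lemma III.2

Put $\xi=\mu(\mathcal N(Y))$ and $\Lambda=\log(2/(\varepsilon\zeta))$, which exceeds $1$. Suppose both sets have mass greater than $\zeta$ at time $N$, and hence at all earlier times.

By Lemma III.1(i), after exchanging the two sequences if necessary, more than $N/2$ of the times $t\in\{0,\dots,N\}$ satisfy

$$D(S_t)\ge\varepsilon\zeta/2\ge3\xi.$$

Call these times *marked*. Let $z_t=\pi(S_t\setminus S_{t+1})$. By (8), $z_t\ge\varepsilon\zeta/2$ at every marked time.

Let $s<t$ be marked times such that $U=S_s\setminus S_t$ has mass $p\le1/(2q)$. The set $U\cap S_{s+1}$ has mass $p-z_s$, and each of its members satisfies $m_i(\mathcal I(S_s))\ge\frac12-m_i(\mathcal N(Y))$. In Lemma III.1(ii) with $S=S_s$, we therefore have $p/2-X\le z_s/2+\xi$. That lemma and (8) give

$$\frac{z_t}2+\xi\ge D(S_t)\ge3\xi+\frac p{4q}-z_s-2\xi.$$

Thus $p\le4qz_s+2qz_t$, and

$$z_s+z_{s+1}+\dots+z_t=p+z_t\le4q(z_s+z_t).\tag{12}$$

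Divide $(0,1]$ into $2q$ intervals of equal length. There are $k>N/(4q)$ marked times $t_1<\dots<t_k$ at which $\pi(S_t)$ lies in the same interval. Inequality (12) applies to any two of them. For $1\le j\le\lceil k/2\rceil$, let

$$\Sigma_j=\sum_{i=j}^{k+1-j}z_{t_i}.$$

By (12), the two end terms make up at least a fraction $1/(4q)$ of this sum. Hence $\Sigma_{j+1}\le(1-\frac1{4q})\Sigma_j$ for $j<\lceil k/2\rceil$.

Since $\Sigma_1\le1$ and $\Sigma_{\lceil k/2\rceil}\ge\varepsilon\zeta/2$, we get $k/2-1\le4q\Lambda$, and so $k\le9q\Lambda$. It follows that $N<4qk\le36q^2\Lambda$, a contradiction. ∎

### C. Proof of Lemma III.3

We prove the upper bound by induction; the lower bound is symmetric. The case $t=0$ follows from the definition of $S_0$.

Let $i\notin S_{t+1}\cup Y$. Since $i\notin\widehat Z$, (3) gives $w_i(Z)\le m_i(\mathcal N(Z))<1/2$. By (M1), the pairwise median of $i$ is at most $1$.

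More than half of the facet weight of $i$ lies on facets that avoid $Z$ and contain an agent outside $S_t\cup Y$. To see this, consider two cases.

- If $i\notin S_t$, take the facets of $i$ that avoid $Z$. Agent $i$ is the required member.
- If $i\in S_t\setminus S_{t+1}$, take the facets of $i$ outside $\mathcal I(S_t)\cup\mathcal N(Y)$.

At time $t$, each such facet has mean at most $1-\alpha^t/q$. By (M1), the environmental median obeys the same bound. Hence $x_i(t+1)\le1-\gamma_i\alpha^t/q\le1-\alpha^{t+1}$. ∎

### D. Proof of Lemma III.4

Put $\alpha_i=\gamma_i/q$ and $\langle f,g\rangle_*=\sum_i\pi_if_ig_i/(1-\alpha_i)$. Then $\|f\|^2\le\|f\|_*^2\le\frac qd\|f\|^2$.

We first show that, for any level $b'$,

$$\pi\{i:x_i(t)>b'\}\le\frac1{9q^2}\quad\Longrightarrow\quad\|(x(t+1)-b')_+\|_*\le\rho\,\|(x(t)-b')_+\|_*.\tag{13}$$

Let $f=(x(t)-b')_+$, let $S$ be its support, and let $U=\widehat S$. By (3), $\pi(U)\le2/(9q)\le1/(4d)$. For $i\notin U$, both medians are at most $b'$ by (3) and (M1).

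For $i\in U$, (M3) bounds the pairwise median by $b'+2(Wf)_i$. A facet $\sigma\ni i$ has mean at most $b'+f_i/q+\frac1q\sum_{j\in\sigma\setminus\{i\}}f_j$. So (M3) bounds the environmental median by $b'+f_i/q+\frac{2d}q(Wf)_i$. Combining the two bounds,

$$(x_i(t+1)-b')_+\le(Hf)_i:=\alpha_if_i+2(1-\alpha_i)(Wf)_i\qquad(i\in U).$$

Regard $H$ as a matrix indexed by $U$. It has nonnegative entries and is self-adjoint for $\langle\cdot,\cdot\rangle_*$. By the Perron–Frobenius theorem, its operator norm equals its largest eigenvalue.

For $g$ supported on $U$, (4) and the Cauchy–Schwarz inequality give

$$2\langle g,Wg\rangle\le2(\theta_d+\pi(U))\|g\|^2\le\Big(1-\frac1{2d}\Big)\|g\|^2.$$

Consequently,

$$\langle g,Hg\rangle_*=\|g\|_*^2-\|g\|^2+2\langle g,Wg\rangle\le\|g\|_*^2-\frac{\|g\|^2}{2d}\le\rho\|g\|_*^2.$$

This proves (13).

We may take $s=0$. Define $b_0=b$ and $b_{t+1}=b_t+6q\rho^th$. We claim that $\|(x(t)-b_t)_+\|_*\le2\rho^th$ for all $t$. This holds at $t=0$. If it holds at $t$, Chebyshev's inequality gives $\pi\{i:x_i(t)>b_{t+1}\}\le1/(9q^2)$. Then (13) with $b'=b_{t+1}$ gives the claim at $t+1$.

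Finally, $b_t\le b+6qh/(1-\rho)=b+Lh$, which proves the lemma for $x$. The argument applies equally to $-x$, since the negative of a median is a median of the negated values. ∎

### E. Proof of Lemma III.5

Put $\delta=\pi(V_1)$. For $Z\subseteq V$, let $n_\sigma=|\sigma\cap Z|$ and

$$\Psi(Z)=\frac1q\,\mathbb E[n_\sigma(n_\sigma-1)]=d\,\langle1_Z,W1_Z\rangle.$$

By (4) with $\bar\theta=1/d-\varepsilon$,

$$\Psi(Z)\le(1-d\varepsilon)\pi(Z)+d\,\pi(Z)^2.\tag{14}$$

Let $S$ be $Z$-supported and put $l_\sigma=|\sigma\cap S|$. Adding $S$ to $Z$ increases $n_\sigma(n_\sigma-1)$ by $l_\sigma(2n_\sigma+l_\sigma-1)\ge0$. This increase is at least $2l_\sigma$ on $\mathcal N(Z)$. It is also at least $2l_\sigma$ on $\mathcal I(S)$, because $q\ge3$. By (2),

$$\Psi(Z\cup S)-\Psi(Z)\ge2\sum_{i\in S}\pi_i\,m_i\big(\mathcal I(S)\cup\mathcal N(Z)\big)\ge\pi(S).\tag{15}$$

Start with $Z=V_1$. As long as a $Z$-supported set of mass at most $\varepsilon/4$ exists, add it to $Z$. The process stops because $V$ is finite. By (15), $\Psi(Z)\ge\pi(Z)-\delta$ throughout. With (14), this gives

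$$d\,\pi(Z)\big(\varepsilon-\pi(Z)\big)\le\delta.\tag{16}$$

Initially $\pi(Z)\le\delta/\varepsilon\le\varepsilon/4$. If this holds before an addition, then $\pi(Z)\le\varepsilon/2$ afterwards, and (16) restores $\pi(Z)\le2\delta/(d\varepsilon)\le\delta/\varepsilon$. The final set therefore satisfies

$$\pi(Z)\le\frac\delta\varepsilon,\qquad\xi:=\mu(\mathcal N(Z))\le\frac{q\delta}\varepsilon\le\frac\varepsilon{16q}.$$

Every $Z$-supported set now has mass greater than $\varepsilon/4$.

If $i\in\widehat Z\setminus Z$, then $\{i\}$ is $Z$-supported. By (3), its mass is at most $2\xi<\varepsilon/4$, which is impossible. Thus $\widehat Z=Z$.

Finally, let $S$ be $Z$-supported. By (8), $D(S)\le\xi$. Since (6) holds, Lemma III.1 applies. If $\pi(S)\le1/(2q)$, part (iii) would give $D(S)>\varepsilon/(16d)>\xi$. So $\pi(S)>1/(2q)$. If two $Z$-supported sets were disjoint, part (i) would give one of them a deficit greater than $\varepsilon/(4q)>\xi$, a contradiction. ∎

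## References

[1] J. R. P. French Jr., "A formal theory of social power," *Psychological Review*, vol. 63, no. 3, pp. 181–194, 1956.

[2] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, no. 345, pp. 118–121, 1974.

[3] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociology*, vol. 15, pp. 193–206, 1990.

[4] W. Mei, F. Bullo, G. Chen, J. M. Hendrickx, and F. Dörfler, "Micro-foundation of opinion dynamics: Rich consequences of the weighted-median mechanism," *Phys. Rev. Research*, vol. 4, 023213, 2022.

[5] W. Mei, J. M. Hendrickx, G. Chen, F. Bullo, and F. Dörfler, "Convergence, consensus, and dissensus in the weighted-median opinion dynamics," *IEEE Trans. Autom. Control*, vol. 69, no. 10, pp. 6700–6714, 2024.

[6] R. Zhang, Z. Liu, G. Chen, and W. Mei, "Convergence analysis of weighted-median opinion dynamics with prejudice," *IEEE Trans. Autom. Control*, 2025.

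[7] Y. Han, G. Chen, F. Dörfler, and W. Mei, "The continuous-time weighted-median opinion dynamics," arXiv:2404.16318, 2024.

[8] J. Cheng and W. Mei, "Equilibria and consensus in mixed weighted-average and weighted-median opinion dynamics: The consensus-promoting role of weighted-average individuals," arXiv:2610.16406, 2026.

[9] L. Chen, X. Zhang, F. Song, F. Wang, C. Qu, and Z. Liu, "Convergence analysis of weighted median opinion dynamics with higher-order effects," arXiv:2601.06515, 2026.

[10] E. Mossel, J. Neeman, and O. Tamuz, "Majority dynamics and aggregation of information in social networks," *Auton. Agents Multi-Agent Syst.*, vol. 28, no. 3, pp. 408–429, 2014.

[11] A. N. Zehmakan, "Opinion forming in Erdős–Rényi random graph and expanders," arXiv:1805.12172, 2018.

[12] A. Coja-Oghlan, U. Feige, M. Krivelevich, and D. Reichman, "Contagious sets in expanders," arXiv:1306.2465, 2013.

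[13] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, pp. 766–781, 2013.

[14] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," arXiv:2410.10418, 2024.

[15] C. Dwork, D. Peleg, N. Pippenger, and E. Upfal, "Fault tolerance in networks of bounded degree," *SIAM J. Comput.*, vol. 17, no. 5, pp. 975–988, 1988.

[16] E. Upfal, "Tolerating a linear number of faults in networks of bounded degree," *Inform. and Comput.*, vol. 115, no. 2, pp. 312–320, 1994.

[17] E. De Giorgi, "Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari," *Mem. Accad. Sci. Torino*, ser. 3, vol. 3, pp. 25–43, 1957.

[18] I. Dumitriu and Y. Zhu, "Spectra of random regular hypergraphs," arXiv:1905.06487, version of May 2020.
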